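# The Price of Transitivity in Fair Score Calibration for Record Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching score used for deduplication must be transitive: at every threshold, the matched pairs have to form clusters. Score calibration removes bias at all thresholds by treating minority and majority pairs differently, and this can break the clusters. We ask how much the scores must change if the fair score is also required to be transitive.

We answer this question up to constant factors. Suppose that blocks contain at most $k$ records and that a transitive score has bias $\delta$. Without transitivity, an average change of at most $\delta$ makes it fair. With transitivity, the worst-case change is $\Theta(\min\{k^4\delta,\sqrt\delta\})$ for demographic parity and equal opportunity. For equalized odds it is $\Theta(\sqrt\delta)$ already at $k=3$.

Our main tool is a randomized calibration that applies one monotone map per block. It gives $g$ groups of pairs any prescribed common distribution, such as their Wasserstein barycenter, at $O_g(k^{2g})$ times the optimal transport cost. This factor is independent of the numbers of blocks and thresholds and of the group sizes. Its exponent is optimal for every $g\ge2$.

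## 1. Introduction

Record matching decides which records describe the same real-world entity. A matcher scores pairs of records, and a threshold turns the scores into decisions. Since the threshold varies between applications, Moslemi and Milani [1] measure bias by integrating the gap between minority and majority pairs over all thresholds. Their FairScore problem asks for a fair score of least *risk*, the average absolute change from the original. Their algorithm Calib removes the bias by moving both groups to a Wasserstein barycenter.

This formulation treats pairs as unrelated items. However, "same entity" is an equivalence relation, and records can be merged consistently only if the decisions respect it. Calibration can destroy this property.

**Example 1.** A block contains a minority record $r_1$ and majority records $r_2,r_3$, and its three pairs have score $0.6$. Three further blocks contain one pair each: a minority pair with score $0.2$ and two majority pairs with score $1$. The matches form clusters at every threshold.

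A pair is a minority pair if either record is a minority record. The minority scores are therefore $(0.2,0.6,0.6)$, and the majority scores are $(0.6,1,1)$. The barycenter map adds $0.2$ to the former and subtracts $0.2$ from the latter.

At thresholds in $(0.4,0.8]$, both groups now have match rate $2/3$. But $r_1$ matches both $r_2$ and $r_3$, which do not match each other. Transitive closure restores the missing match and raises the majority rate to $1$, so the result is unfair again. ∎

Each requirement has been studied alone. Optimal transport gives the nearest score with demographic parity [2, 3], and finding the nearest transitive score is ultrametric fitting [4]. To our knowledge, the cost of imposing both has not been studied. We determine it for demographic parity (DP), equal opportunity (EO) and equalized odds (EOD), through four contributions.

**(1) Block-wise calibration.** For $g$ groups of pairs and blocks of at most $k$ records, transitivity increases the cost of reaching any common target distribution by a factor of at most $g\binom k2^g$ (Theorem 1).

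**(2) A square-root bound.** For any block size, DP, EO or EOD bias $\delta$ can be removed transitively with risk at most $8\sqrt\delta$ (Theorem 2).

**(3) Matching lower bounds.** The worst-case risk is $\Theta(\min\{k^4\delta,\sqrt\delta\})$ for DP and EO (Theorem 3). For EOD it is $\Theta(\sqrt\delta)$ at every $k\ge3$ (Theorem 4). Small blocks therefore give a linear cost for DP and EO, but not for EOD.

**(4) The effect of how pairs are grouped.** The factor in (1) has the right order in $k$ for every $g\ge2$ (Theorem 5). In particular, protecting mixed pairs as a third group raises it from $\Theta(k^4)$ to $\Theta(k^6)$.

Sections 2 and 3 give the notation and the problem. Sections 4 and 5 present the algorithms, and Section 6 proves the lower bounds. Section 7 discusses earlier work, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Record Matching and Transitivity

A finite relation is partitioned into *blocks* of at most $k$ records. Matching without blocking is the case of one block. Let $D$ be the set of unordered pairs of distinct records that share a block, and put $M=|D|$ and $K=\binom k2$. A pair $p$ is *true*, written $Y(p)=1$, if its records describe the same entity. Otherwise it is *false* and $Y(p)=0$.

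A score $s:D\to[0,1]$ is *transitive* if
$$s(r,r'')\ge\min\{s(r,r'),s(r',r'')\}$$
for all distinct $r,r',r''$ in a block. Equivalently, the pairs with $s\ge\theta$ form disjoint cliques for every $\theta$. Applying a nondecreasing function to all scores of a block preserves transitivity.

Input scores are deterministic, but calibrated scores may be random, as is usual in post-processing [5]. Exact fairness needs this: if two groups have coprime sizes, only constant deterministic scores give them equal distributions. Rates and risks average over the randomness. A random score is transitive if *every* realization is.

### 2.2 Fairness Measures

Each record is a minority ($a$) or majority ($b$) record. Following [1], a pair is a majority pair if both its records are majority records, and a minority pair otherwise.

At threshold $\theta$, the rates PR, TPR and FPR of a group are the matched fractions of its pairs, its true pairs and its false pairs. For a rate $\Phi$, the score bias [1] is
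$$\mathit{bias}(s,\Phi)=\int_0^1|\Phi_a(s,\theta)-\Phi_b(s,\theta)|\,d\theta .$$
DP bias uses PR, EO bias uses TPR, and EOD bias is the sum of the TPR and FPR biases. A score is *fair* if its bias is zero. All sets being compared are assumed nonempty.

More generally, *parity* for disjoint groups $D_1,\dots,D_g\subseteq D$ means that the score has the same distribution on each group. DP and EO are cases with $g=2$. For $S\subseteq D$, write
$$v(S)=(|S\cap D_c|)_{c\le g},\qquad N=v(D)=(M_1,\dots,M_g),\qquad V(s,\theta)=\mathbb E\,v(\{p:s(p)\ge\theta\}).$$
Parity says that $V(s,\theta)$ is always a multiple of $N$. For vectors, $|\cdot|$ is the $\ell_1$ norm, and $e_c$ is the $c$-th unit vector.

### 2.3 Wasserstein Distance and Risk

The risk of replacing $s$ by $s'$ is
$$\mathit{risk}(s',s)=\frac1M\sum_{p\in D}\mathbb E|s'(p)-s(p)|.$$
Let $P_c$ be the distribution of $s$ on $D_c$. By the coupling definition of the Wasserstein distance $W_1$, the least risk of giving every group the distribution $Q$ is
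$$\Delta(s,Q)=\sum_c\frac{M_c}{M}W_1(P_c,Q)=\frac1M\int_0^1\big|V(s,\theta)-Q([\theta,1])N\big|\,d\theta. \tag{1}$$
This is minimized by taking $Q([\theta,1])$ to be the lower weighted median of the group rates, which defines a finitely supported $Q$. For two groups the minimum is $\min(M_1,M_2)/M$ times the bias (compare [2]).

## 3. Problem Definition

**Definition 1 (Transitive FairScore).** Fix a fairness notion. Let $\mathrm{opt}(s)$ be the infimum of $\mathit{risk}(s',s)$ over fair scores $s'$, and let $\mathrm{opt}_{\rm tr}(s)$ be the infimum over fair transitive scores. For an unfair transitive $s$, the *price of transitivity* is $\mathrm{opt}_{\rm tr}(s)/\mathrm{opt}(s)$.

**Definition 2 (Worst-case risk).** $\rho(k,\delta)$ is the supremum of $\mathrm{opt}_{\rm tr}(s)$ over all relations with blocks of at most $k$ records and all transitive scores $s$ with bias at most $\delta$.

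Transitive inputs arise as the output of hierarchical clustering, and they isolate the cost of combining the two requirements. Corollary 1 also covers arbitrary inputs.

As in FairScore, $s'$ may be any function of the pair, so for EO and EOD the optimum may use the labels. Our upper bounds for these notions use label information, and our lower bounds hold even with full access to it. The DP algorithms use no labels.

For all three notions, $\mathrm{opt}(s)$ is at most the bias. For EOD this follows by applying (1) separately to true and false pairs.

## 4. Block-Wise Score Calibration

Example 1 fails because two different maps act inside one block. Our first algorithm, B-Calib, uses one map per block and coordinates the maps so that every group reaches the target.

### 4.1 B-Calib Algorithm

Let $Q$ be a finitely supported distribution on $[0,1]$. Let $0=z_0<\dots<z_L=1$ include all values of $s$ and all support points of $Q$. Put $w_\ell=z_\ell-z_{\ell-1}$ and $q_\ell=Q([z_\ell,1])$.

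Each block $B$ receives a random nondecreasing map $T_B$ of this grid. For $0\le i\le L$ and $1\le\ell\le L$, the variable $x_{B,i,\ell}\in[0,1]$ represents $\Pr(T_B(z_i)\ge z_\ell)$. Let $\mathcal P$ be the polytope of such arrays that are nondecreasing in $i$ and nonincreasing in $\ell$. For a pair $p$ in $B$ with $s(p)=z_i$, write $x_{p,\ell}=x_{B,i,\ell}$.

**Algorithm 1: B-Calib$(s,Q)$**

1. Over $x\in\mathcal P$, minimize
$$C(x)=\sum_{p,\ell}w_\ell\,\big|x_{p,\ell}-\mathbf 1(s(p)\ge z_\ell)\big|$$
subject to $V_\ell(x):=\big(\sum_{p\in D_c}x_{p,\ell}\big)_{c\le g}=q_\ell N$ for every $\ell$.
2. Draw independent uniform variables $U_B\in[0,1]$.
3. Set $T_B(z_i)=z_\ell$ for the largest $\ell$ with $U_B<x_{B,i,\ell}$, or $T_B(z_i)=0$ if there is none.
4. Return $\hat s(p)=T_B(s(p))$ for each pair $p$ in each block $B$.

The function $C$ is affine on $\mathcal P$, so Step 1 is a linear program of polynomial size. It is feasible, since $x_{B,i,\ell}=q_\ell$ satisfies the constraints. Step 3 produces nondecreasing maps with the prescribed probabilities. Hence, for transitive $s$, the output is transitive, has distribution $Q$ on every group, and has risk $C(x)/M$.

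**Example 2.** In Example 1, the barycenter has mass $1/3$ at $0.4$ and $2/3$ at $0.8$. Suppose the first block moves to $0.8$ with probability $x$. The remaining minority pair must then move to $0.8$ with probability $2-2x$. An expected $2-x$ of the remaining majority pairs must do the same. The total change is $2-0.4x$, so B-Calib chooses $x=1$. It reaches the barycenter transitively with risk $4/15$, compared with $1/5$ for the barycenter map. ∎

### 4.2 Theoretical Analysis of B-Calib

The program has $gL$ equality constraints, and monotonicity links all thresholds. Nevertheless, each Lagrange multiplier can be bounded by a single $g\times g$ determinant.

**Theorem 1.** *For every transitive $s$ and finitely supported $Q$, the output of B-Calib satisfies*
$$\mathit{risk}(\hat s,s)\le gK^g\,\Delta(s,Q).$$

*Proof.* We allow each block a weight $\omega_B>0$ that multiplies its contribution to all sums and counts. Let $\mathcal V$ be the finite set of nonnegative integer vectors $v\in\mathbb Z^g$ with $|v|\le K$. We first make two assumptions:

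- (i) $Q(\{z_j\})>0$ for every $j$.
- (ii) $N$ lies in no proper subspace spanned by members of $\mathcal V$.

*Optimality conditions.* Let $x^*$ be optimal. By linear programming duality, there are $\lambda_\ell\in\mathbb R^g$ such that $x^*$ minimizes
$$\mathcal L(x)=C(x)+\sum_\ell w_\ell\,\lambda_\ell\cdot(V_\ell(x)-q_\ell N)$$
over $\mathcal P$. Up to a constant, $\mathcal L$ is a sum of affine terms, one per block, and $\mathcal P$ is a product over blocks. The array $x_B^*$ is the average of the arrays $\mathbf 1(T_B(z_i)\ge z_\ell)$. Therefore every map $T$ that $T_B$ takes with positive probability minimizes the term of $B$. Call such a combination $(B,T)$ *active*.

Let $v_j(B,T)\in\mathcal V$ count, by group, the pairs of $B$ that $T$ sends to $z_j$. The constraints give
$$\sum_{(B,T)\text{ active}}\omega_B\Pr(T_B=T)\,v_j(B,T)=Q(\{z_j\})\,N\qquad(0\le j\le L). \tag{2}$$

Fix $\ell\ge1$. Replacing the output value $z_\ell$ of an active map by $z_{\ell-1}$ keeps the map nondecreasing. It affects only level $\ell$ and at most $K$ pairs. Minimality therefore gives $K-\lambda_\ell\cdot v_\ell(B,T)\ge0$. Replacing $z_{\ell-1}$ by $z_\ell$ similarly gives $K+\lambda_\ell\cdot v_{\ell-1}(B,T)\ge0$. Thus
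$$\lambda_\ell\cdot u\le K\quad\text{for all }u\in S:=\{v_\ell(B,T),\,-v_{\ell-1}(B,T):(B,T)\text{ active}\}. \tag{3}$$

*Multiplier bound.* Divide (2) by $Q(\{z_j\})$ for $j=\ell$ and for $j=\ell-1$, and subtract. This writes $0$ as a combination of all members of $S$ with strictly positive coefficients. The cone generated by $S$ therefore equals its linear span. That span contains $N$ by (2), so it is $\mathbb R^g$ by (ii).

By Carathéodory's theorem for cones, each vector $\pm e_c$ equals $\sum_{i=1}^g\gamma_iu_i$ for some basis $u_1,\dots,u_g\in S$ and some $\gamma_i\ge0$. The determinant of this basis is a nonzero integer. Cramer's rule and Hadamard's inequality give $\gamma_i\le K^{g-1}$. With (3), we obtain $\|\lambda_\ell\|_\infty\le gK^g$.

*Risk bound.* Let $x^{\rm id}\in\mathcal P$ represent the identity map in every block. It has cost zero, so by (1),
$$C(x^*)=\mathcal L(x^*)\le\mathcal L(x^{\rm id})\le gK^g\sum_\ell w_\ell\,|V_\ell(x^{\rm id})-q_\ell N|=gK^gM\Delta(s,Q).$$

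*Removing the assumptions.* Mix $Q$ with weight $\eta>0$ of the uniform distribution on the grid. For each $c$, add a block of weight $\xi_c>0$ containing one pair of group $c$ with score $0$. Assumption (ii) excludes only finitely many proper subspaces, so we can let $(\eta,\xi)\to0$ while both assumptions hold.

The optimal arrays, restricted to the original blocks, have a convergent subsequence. Its limit is feasible for the original program and satisfies the bound by continuity. ∎

**Corollary 1.** *For parity among $g$ groups, the price of transitivity is at most $gK^g$. For an arbitrary score $s$, let $\tau(s)$ be the least risk of a transitive score. Then*
$$\max\{\tau(s),\mathrm{opt}(s)\}\le\mathrm{opt}_{\rm tr}(s)\le(1+gK^g)\big(\tau(s)+\mathrm{opt}(s)\big).$$

*Proof.* For the first claim, choose $Q$ to minimize (1). The lower bound in the second claim is immediate. For the upper bound, let $s_0$ be a nearest transitive score, which can be taken deterministic. Then $\mathrm{opt}(s_0)\le\tau(s)+\mathrm{opt}(s)$. Apply the first claim to $s_0$ and use the triangle inequality. ∎

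Cohen-Addad et al. [4] approximate the nearest ultrametric in total absolute error within a constant factor in polynomial time. Applying their algorithm to the distances $2-s$ in each block attains the upper bound efficiently, up to a constant factor.

With many small blocks, even a single draw of B-Calib is nearly fair. The blocks are independent, so a realized rate in group $c$ has variance at most $K/(4M_c)$. The realized distribution thus has expected $W_1$ distance at most $\frac12\sqrt{K/M_c}$ from $Q$.

## 5. Calibration for Large Blocks and Equalized Odds

Theorem 1 weakens as blocks grow. It also does not cover EOD, where true and false pairs have different targets. Our second algorithm, M-Calib, handles both cases. It rounds the scores and then mixes in a small amount of oppositely biased clustering.

### 5.1 M-Calib Algorithm

Let $G(s,\theta)$ be the minority rate minus the majority rate. For EOD it is the vector of the TPR and FPR gaps. In all cases the bias is $\delta=\int_0^1|G(s,\theta)|\,d\theta$.

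*Rounding.* For $0<h\le1$ and $\sigma\in(0,h]$, let $\theta_1<\dots<\theta_L$ be the points $\sigma,\sigma+h,\dots$ in $(0,1]$. Put $\theta_0=0$, $G_j=G(s,\theta_j)$ and $G_{L+1}=0$. The average of $\sum_{j\ge1}|G_j|$ over $\sigma$ is $\delta/h$, so we can choose $\sigma$ with
$$\sum_{j\ge1}|G_j|\le\delta/h. \tag{4}$$
Round each score down to the grid. The result $s^-$ is transitive, has risk at most $h$, and satisfies
$$G(s^-,\theta)=\sum_{j\ge1}(G_j-G_{j+1})\,\mathbf 1(\theta\le\theta_j)\qquad(\theta>0). \tag{5}$$

*Correctors.* We use the following transitive $0/1$ scores. Records not mentioned are singletons, and $G(\chi)$ denotes the gap of $\chi$ at positive thresholds.

- $\chi_-$ puts the majority records of each block in one cluster. Each coordinate of its gap is $-1$.
- $\chi_+$ puts the minority records of each block in one cluster, which each majority record joins independently with probability $1/2$. Each coordinate of its gap lies in $[1/4,3/4]$.
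- For EOD only, we also use $\chi_-Y$ and $\chi_+Y$. They have the TPR gaps of $\chi_-$ and $\chi_+$, and zero FPR gap.

**Algorithm 2: M-Calib$(s)$**

1. If $\delta=0$, return $s$. If $\delta\ge1/14$, return the zero score.
2. Compute $s^-$ with $h=\sqrt{14\delta}$.
3. For each $j\ge1$, find weights $\mu_{j,\chi}\ge0$ of least sum with $\sum_\chi\mu_{j,\chi}G(\chi)=G_{j+1}-G_j$. Let $\mu$ be the sum of all weights.
4. Independently in each block, output $s^-$ with probability $1/(1+\mu)$ and $\theta_j\chi$ with probability $\mu_{j,\chi}/(1+\mu)$.

### 5.2 Theoretical Analysis of M-Calib

**Theorem 2.** *If a transitive score has DP, EO or EOD bias $\delta$, then M-Calib returns a fair transitive score with risk at most $8\sqrt\delta$.*

*Proof.* The cases in Step 1 are immediate. We claim that any gap $y$ is a nonnegative combination of corrector gaps with total weight at most $7|y|$.

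For DP and EO, weight $4|y|$ suffices. For EOD, the correctors $\chi_\pm Y$ produce $(\pm1,0)$ with weight at most $4$. To produce $(0,1)$, use $\chi_+$ with weight at most $4$, and cancel its TPR gap using $\chi_-Y$ with weight at most $3$. To produce $(0,-1)$, use $\chi_-$ with weight $1$ and $\chi_+Y$ with weight at most $4$. This proves the claim.

By (4), $\mu\le14\delta/h$. The score $\theta_j\chi$ has gap $G(\chi)\mathbf 1(\theta\le\theta_j)$, so the correctors cancel (5) at every threshold. Every block receives a transitive score. The risk is at most $h+\mu\le2\sqrt{14\delta}\le8\sqrt\delta$. ∎

With one large block, a single draw of M-Calib need not be nearly fair. For DP this can be avoided by randomizing records instead of blocks.

**Proposition 1.** *If a transitive score has DP bias $\delta>0$, there are a rounding $s^-$ and independent random caps $u(r)$, one per record, such that*
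$$\hat s(r,r')=\min\{s^-(r,r'),u(r),u(r')\}$$
*is fair and transitive and has risk at most $3\sqrt\delta$.*

*Proof.* Transitivity follows from the formula. If $\delta\ge1/2$, take zero caps. Otherwise round with $h=\sqrt{2\delta}$.

Suppose that at level $j$ we retain minority records with probability $x$ and majority records with probability $y$. The minority rate becomes $x^2A_j+xyA'_j$, and the majority rate becomes $y^2B_j$. Here $A_j+A_j'$ and $B_j$ are the original rates, and $A'_j$ is the contribution of mixed pairs.

Let $\pi_j$ be the smaller original rate divided by the larger, with $0/0=1$. Some $(x_j,y_j)\in[\pi_j,1]^2$ equalizes the rates. Indeed, lowering the retention probability of the group with the larger rate from $1$ to $\pi_j$ weakly reverses their order, and the rates are continuous.

Choose grid-valued caps for which $\Pr(u(r)\ge\theta_j)$ is $x_j\prod_{i<j}\pi_i$ for minority records and $y_j\prod_{i<j}\pi_i$ for majority records. Both sequences are nonincreasing, so such caps exist. The common factor preserves equality of the rates, so $\hat s$ is fair.

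A match at level $j$ is lost with probability at most $2\sum_{i\le j}(1-\pi_i)$. For $i\le j$, the overall match rate at level $j$ is at most the larger group rate at level $i$. That larger rate times $1-\pi_i$ equals $|G_i|$. By (4), the expected fraction of pairs lost at any level is at most $2\delta/h$. Hence the risk is at most $h+2\delta/h\le3\sqrt\delta$. ∎

Each cap affects fewer than $k$ pairs. For $n$ records, the Efron–Stein inequality therefore bounds the expected bias of one draw by $k\sqrt n/\min(M_a,M_b)$. Without blocking, this is $O(n^{-1/2})$ when each group holds a fixed fraction of the pairs.

## 6. Lower Bounds

We now show that the bounds are tight against all transitive scores, including scores with arbitrary shared randomness.

### 6.1 Hard Instances

A *two-level instance* has the following form.

- The groups cover $D$.
- Each block is partitioned into clusters, each containing at least a quarter of the block. Pairs inside a cluster have score $1$.
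- The pairs between two clusters of a block form a *junction*. On each junction the score is constant, equal to $0$ or to a fixed $h\in(0,1/2]$.

To *pad* an instance is to add blocks consisting of one pair with score $1$. All instances below are transitive.

When $h$ is small, breaking a cluster is expensive, so a repair must essentially move whole junctions. The next lemma makes this precise.

**Lemma 1.** *In a two-level instance, let $\lambda\in\mathbb R^g$ satisfy $|\lambda\cdot v(J)|\le|J|$ for every junction $J$, and suppose $14h\|\lambda\|_\infty\le1$. Then every transitive $s'$ satisfies*
$$M\cdot\mathit{risk}(s',s)\ge\int_0^h\big|\lambda\cdot(V(s',\theta)-V(s,\theta))\big|\,d\theta .$$

*Proof.* By Jensen's inequality, it suffices to treat deterministic $s'$. Fix $\theta\in(0,h]$ and put $y_p=\mathbf 1(s'(p)\ge\theta)$. Let $Z_C$ count the pairs inside cluster $C$ with $y_p=0$, and put $Z=\sum_CZ_C$. Let $X$ count the junction pairs on which $s$ and $s'$ disagree at $\theta$.

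Consider the junction $J$ between $C$ and $C'$, and let $\bar y$ be the mean of $y$ on $J$. By transitivity, two pairs in $J$ can have different values of $y$ only if their endpoints in $C$, or their endpoints in $C'$, are distinct and unmatched. Hence
$$\sum_{p\in J}|y_p-\bar y|\le\frac1{|J|}\sum_{p,p'\in J}|y_p-y_{p'}|\le2Z_C\frac{|C'|}{|C|}+2Z_{C'}\frac{|C|}{|C'|}.$$
By the size condition on clusters, the sum over all junctions is at most $6Z$.

Let $y^0\in\{0,1\}$ be the decision of $s$ on $J$. If $y$ is replaced by $\bar y$, then $J$ contributes $(\bar y-y^0)\,\lambda\cdot v(J)$ to the expression inside the integral. Its absolute value is at most $|\bar y-y^0||J|$, the number of disagreements on $J$. Pairs inside clusters contribute at most $\|\lambda\|_\infty Z$. The integrand is therefore at most $X+7\|\lambda\|_\infty Z$.

Let $E_{\rm in}$ and $E_{\rm out}$ be the total absolute score changes inside clusters and on junctions. We have $\int_0^hX\,d\theta\le E_{\rm out}$. Each pair counted by $Z$ has moved by at least $1/2$, so $Z\le2E_{\rm in}$. The integral is at most
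$$E_{\rm out}+14h\|\lambda\|_\infty E_{\rm in}\le M\cdot\mathit{risk}(s',s).\qquad∎$$

### 6.2 Demographic Parity and Equal Opportunity

We construct two junctions whose shares of majority pairs differ by only $\Theta(k^{-4})$. Their sizes come from the classical Prouhet–Tarry–Escott identity (see [6])
$$(t-3)(t+3)(t-4)(t+4)-t^2(t-5)(t+5)=144 .$$

**Theorem 3.** *For DP and EO, the worst-case price of transitivity is $\Theta(k^4)$. For all $k\ge2$ and $0<\delta\le1$,*
$$\rho(k,\delta)=\Theta\big(\min\{k^4\delta,\sqrt\delta\}\big),$$
*with absolute constants.*

*Proof.* The upper bounds follow from Corollary 1 and Theorem 2. If each block is one entity, EO coincides with DP. It therefore suffices to prove the lower bounds for DP.

*Construction.* For an integer $t\ge12$, take two blocks of $8t$ records.

| Block | Cluster sizes | Majority records in the clusters | Junction score |
|---|---|---|---|
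| 1 | $4t,\ 4t$ | $3(t-3),\ 3(t+3)$ | $h$ |
| 2 | $4(t-4),\ 4(t+4)$ | $3(t-5),\ 3(t+5)$ | $0$ |

The junctions $J_1,J_2$ have majority shares
$$\beta_1=\frac9{16}\cdot\frac{t^2-9}{t^2},\qquad\beta_2=\frac9{16}\cdot\frac{t^2-25}{t^2-16}.$$
Their difference is
$$\varepsilon=\beta_1-\beta_2=\frac{81}{t^2(t^2-16)}\in[81t^{-4},92t^{-4}].$$

In (minority, majority) coordinates, the two junctions together have count vector $W=(14t^2+50,\ 18t^2-306)$. The pairs inside clusters have count vector $(14t^2-2t-50,\ 18t^2-6t+306)$, which is at most $2W$ in each coordinate. Pad until it equals $2W$.

Then $N=3W$, and $s$ is fair at thresholds above $h$. The overall majority share $\beta$ is the average of $\beta_1,\beta_2$ with weights $|J_1|,|J_2|$, and it lies in $(1/2,9/16)$. Put $\alpha=1-\beta$.

*Price bound.* Take $\lambda=(-\beta,\alpha)/\varepsilon$. Then $|\lambda\cdot v(J_i)|=|J_i||\beta_i-\beta|/\varepsilon\le|J_i|$. For any score $s'$,
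$$\lambda\cdot V(s',\theta)=\frac{\alpha\beta M}{\varepsilon}\big(\mathrm{PR}_b(s',\theta)-\mathrm{PR}_a(s',\theta)\big). \tag{6}$$
For $\theta\in(0,h]$,
$$\lambda\cdot V(s,\theta)=\lambda\cdot v(J_1)=\frac{|J_1||J_2|}{|J_1|+|J_2|}=\kappa M,\qquad\text{where }\frac1{13}\le\kappa\le\frac1{12}.$$
Thus $s$ has bias $h\varepsilon\kappa/(\alpha\beta)\le h\varepsilon$, and $\mathrm{opt}(s)=h\varepsilon\kappa/\beta$. If $h\le\varepsilon/14$, Lemma 1 and (6) give $\mathrm{opt}_{\rm tr}(s)\ge h\kappa$. The price is at least $\beta/\varepsilon\ge t^4/184$. Taking $t=\lfloor k/8\rfloor$ proves the first claim.

*Risk bound.* Put $t=\lfloor\min\{k/8,\delta^{-1/8}\}\rfloor$. If $t\ge12$, take $h=\delta/\varepsilon$. This is admissible because $\delta\le t^{-8}\le\varepsilon^2/14$. The bias is at most $\delta$, and
$$\mathrm{opt}_{\rm tr}(s)\ge t^4\delta/1196=\Omega\big(\min\{k^4\delta,\sqrt\delta\}\big).$$
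If $t<12$, the minimum is at most $96^4\delta$. In that case use two blocks: a minority pair with score $\delta$ and a majority pair with score $0$. They require risk $\delta/2$. ∎

The bound does not depend on demanding exact fairness. By Lemma 1 and (6), merely halving the bias of the constructed instance requires risk $h\kappa/2$. The calculation is also unchanged if the instance is replicated any number of times.

The square root is needed without blocking as well. Take one block with four clusters of $4t^2$ records. Two clusters have $3t^2+t$ majority records each, and the other two have $3t^2-t$ each. Give the junction between the first two the score $h=1/(14t)$, and all other junctions the score $0$.

The overall majority share $\beta$ and the share inside clusters are both $9/16+O(t^{-2})$. Up to $O(t^{-2})$, the junction shares differ from $\beta$ by $0$ or $\pm3/(8t)$, with $+3/(8t)$ on the junction of score $h$. The bias is therefore $O(t^{-2})$. For large $t$, Lemma 1 applies with $\lambda=t(-\beta,1-\beta)$, and $\lambda\cdot V(s,h)=(3/64+o(1))M$. Hence $\mathrm{opt}_{\rm tr}(s)=\Omega(1/t)$.

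### 6.3 Equalized Odds

For EOD, a single junction containing a true pair and a false pair can tie the two fairness constraints together.

**Theorem 4.** *For EOD, the price of transitivity is unbounded already at $k=3$. For all $k\ge3$ and $0<\delta\le1$, we have $\rho(k,\delta)=\Theta(\sqrt\delta)$, with absolute constants.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, order the four groups as true minority, true majority, false minority and false majority. Use the following blocks of three records.

| Copies | Clusters | True pairs | Junction vector | Junction score |
|---|---|---|---|---|
| $n$ | $\{a,b\},\{b\}$ | all | $(1,1,0,0)$ | $h$ |
| $n$ | $\{a,b\},\{b\}$ | none | $(0,0,1,1)$ | $0$ |
| $1$ | $\{a,a\},\{a\}$ | one junction pair | $(1,0,1,0)$ | $0$ |

The junction vectors sum to $W=(n+1,n,n+1,n)$. The pairs inside clusters have count vector $(n,0,n+1,0)$. Pad it to $W$, so that $M=8n+4$. Set $h=1/(28(n+1))$.

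The only gap is a TPR gap of size $1/(2n+2)$ on $(0,h]$, so the bias is $1/(56(n+1)^2)$. Raising the true junction pair of the last block to $h$ removes it. Hence $\mathrm{opt}(s)\le h/M$.

Take $\lambda=2(-n,\ n+1,\ n,\ -n-1)$. Its products with the three junction vectors are $2$, $-2$ and $0$, and $14h\|\lambda\|_\infty=1$. Every EOD-fair $s'$ has $\lambda\cdot V(s',\theta)=0$, whereas $\lambda\cdot V(s,\theta)=2n$ on $(0,h]$. Lemma 1 gives
$$\mathrm{opt}_{\rm tr}(s)\ge2nh/M\ge h/6 .$$
The price is at least $2n$. For $n=\lceil\delta^{-1/2}\rceil$, the bias is at most $\delta$ and the risk is at least $\sqrt\delta/504$. ∎

### 6.4 More Than Two Groups

With more groups, a large price comes from junction vectors that are almost linearly dependent.

**Lemma 2.** *Let $v_1,\dots,v_g$ be linearly independent junction vectors of two-cluster blocks as in Section 6.1. Suppose $\sum_ic_iv_i=d$ for nonzero integers $c_i$, and $H:=\max_i|c_i||v_i|>|d|$. Then copies of these blocks, with padding, form an instance with price at least $2(H-|d|)/|d|$.*

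*Proof.* Take $|c_i|$ copies of block $i$, with junction score $h$ if $c_i>0$ and $0$ otherwise. Let $U$ and $U'$ be the total junction vectors of these two kinds. Then $U-U'=d$, so $m:=\min(|U|,|U'|)\ge H-|d|$.

Every coordinate of $U+U'$ is positive, because the $v_i$ are nonnegative and span $\mathbb R^g$. We can therefore pad the pairs of score $1$ to $n(U+U')$ for some integer $n$. Then $N=(n+1)(U+U')$.

The score is fair above $h$. On $(0,h]$, its count vector exceeds the fair vector $(n+\frac12)(U+U')$ by $d/2$. Equation (1) gives $M\,\mathrm{opt}(s)\le h|d|/2$.

Define $\lambda$ by $\lambda\cdot v_i=m|v_i|/|U|$ for $c_i>0$ and $\lambda\cdot v_i=-m|v_i|/|U'|$ for $c_i<0$. Then $|\lambda\cdot v_i|\le|v_i|$, $\lambda\cdot N=0$ and $\lambda\cdot V(s,h)=m$. For sufficiently small $h$, Lemma 1 gives $M\,\mathrm{opt}_{\rm tr}(s)\ge hm$. ∎

**Theorem 5.** *For each fixed $g\ge2$, the worst-case price of transitivity for parity among $g$ arbitrary groups of pairs is $\Theta_g(k^{2g})$. For the three groups $aa$, $ab$, $bb$ induced by a binary attribute of records, it is $\Theta(k^6)$.*

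*Proof.* Corollary 1 gives the upper bounds. Let $t$ be a large integer and put $u=t^2$.

*Arbitrary groups.* Take
$$v_i=(u-1)e_i+e_{i+1}\quad(1\le i<g),\qquad v_g=(u-2)e_1+e_2 .$$
Their norms are $t\cdot t$ or $(t-1)(t+1)$, so each is the junction vector of a block of $2t$ records. We have $e_1=v_1-v_g$ and $e_{i+1}=v_i-(u-1)e_i$. The vectors therefore form a basis, and
$$e_g=(1-u)^{g-1}(v_1-v_g)+\sum_{i<g}(1-u)^{g-1-i}v_i .$$
All coefficients are nonzero. Lemma 2 applies with $|d|=1$ and $H\ge(u-1)^g$, giving price $\Omega_g(t^{2g})$.

*Three pair types.* Encode a cluster with $i$ minority and $j$ majority records as the linear form $ix+jy$. A junction vector is then the coefficient vector of the product of the two forms. Put $\xi=x+2y$ and $\zeta=x+3y$, and take three blocks with clusters
$$t\xi\pm(4\xi+\zeta),\qquad t\xi\pm(\xi+4\zeta),\qquad t\zeta\pm(2\xi+2\zeta).$$
The blocks have $6t$, $6t$ and $8t$ records. For large $t$, all counts are positive and the cluster size condition holds.

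In the basis $\xi^2,\xi\zeta,\zeta^2$, the three products are
$$(u-16,\,-8,\,-1),\qquad(u-1,\,-8,\,-16),\qquad(-4,\,-8,\,u-4).$$
Their determinant is $1080$ for every $u$. Combining them with the coefficients
$$c_1=u^2-5u-60,\qquad c_2=-u^2+20u-60,\qquad c_3=-15u+255$$
gives $-1080\,\xi\zeta=-1080(x^2+5xy+6y^2)$. Thus $|d|=12960$ and $H=\Theta(t^6)$, and Lemma 2 gives price $\Omega(t^6)$. ∎

## 7. Related Work

### 7.1 Fairness in Record Matching and Regression

Shahbazi et al. [7] audit pairwise matchers, and Moslemi et al. [8] study bias introduced by blocking. Our bias measure, pair groups and risk are those of Moslemi and Milani [1].

Transport-based repair at all thresholds was developed by Jiang et al. [2] and Chzhen et al. [3]. Kwegyir-Aggrey et al. [9] use the same integrated gap for label-dependent rates. These methods place no joint constraint on the scored items. Theorem 1 shows that their DP target distributions remain reachable under transitivity, and bounds the additional cost.

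### 7.2 Fair Clustering

Fair clustering usually requires each cluster to contain the groups in prescribed proportions [10], a condition extended to hierarchies in [11]. The closest problem to ours is that of Chakraborty et al. [12], who find a balanced clustering near a given one.

Balance is unsuitable for record matching, since the records of one person will often share a sensitive value. Our constraints compare match rates across the whole relation and allow such clusters.

### 7.3 Error Bounds and Distance to Calibration

Bounding the distance to a polyhedron by constraint violations goes back to Hoffman [13]. Cook et al. [14] give sensitivity bounds in terms of the number of variables and the subdeterminants of the full constraint matrix. Applied to Algorithm 1, these bounds grow with the numbers of blocks and thresholds. Theorem 1 uses the classical determinant estimate, and its new step is the reduction to one threshold at a time through (2) and (3).

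Błasiok et al. [15] ask whether calibration errors measure the distance to a calibrated predictor, and obtain quadratic gaps. That viewpoint, and the idea of balancing a grid width against a repair cost, guided Section 5. Mixing with a trivial predictor to equalize rates appears in [5, 16].

## 8. Conclusion and Future Work

A small score bias does not guarantee a comparably small repair when matches must form clusters. For DP and EO, the worst-case risk is $\Theta(\min\{k^4\delta,\sqrt\delta\})$. For EOD, it is $\Theta(\sqrt\delta)$ even with three records per block. For parity among $g$ groups, one monotone map per block attains the optimal worst-case price $\Theta_g(k^{2g})$.

These are worst-case results, and the hard instances are finely balanced. We have not measured the price on benchmarks, although Algorithm 1 computes an upper bound on it for any transitive input. Overlapping blocks and block maps learned for unseen records are natural next cases.

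## References

[1] M. H. Moslemi, M. Milani. Reducing biases in record matching through scores calibration. arXiv:2411.01685.

[2] R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang, S. Chiappa. Wasserstein fair classification. UAI, 2019.

[3] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. NeurIPS, 2020.

[4] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. FOCS, 2021.

[5] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[6] P. Borwein, C. Ingalls. The Prouhet–Tarry–Escott problem revisited. L'Enseignement Mathématique 40, 1994.

[7] N. Shahbazi, N. Danevski, F. Nargesian, A. Asudeh, D. Srivastava. Through the fairness lens: experimental analysis and evaluation of entity matching. PVLDB 16, 2023.

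[8] M. H. Moslemi, H. Balamurugan, M. Milani. Evaluating blocking biases in entity matching. arXiv:2409.16410.

[9] K. Kwegyir-Aggrey, A. F. Cooper, J. Dai, J. P. Dickerson, K. Hines, S. Venkatasubramanian. Repairing regressors for fair binary classification at any decision threshold. arXiv:2203.07490.

[10] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS, 2017.

[11] S. Ahmadian et al. Fair hierarchical clustering. NeurIPS, 2020.

[12] D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen, R. Nobahari. Towards fair representation: clustering and consensus. COLT, 2025.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49, 1952.

[14] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. Mathematical Programming 34, 1986.

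[15] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023.

[16] G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, K. Q. Weinberger. On fairness and calibration. NeurIPS, 2017.
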